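\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Swarm Bug Algorithms with Uniformly Near-Optimal\\ Worst-Case Travel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a swarm of $n$ point agents with tactile sensing and shared information can bring one agent to a target at distance $D$, among unknown planar obstacles of total perimeter $P$. Johansson and Markdahl showed that no algorithm can guarantee a time below $D+P/2$, and that their bound for SwarmBug1 tends to this value in each fixed scene as $n\to\infty$. The convergence is not uniform: for every $n$, the coefficient of $P$ in their bound can be arbitrarily close to $1$. We present an algorithm, RopeBug, with travel time at most $D+(\frac12+O(n^{-1/2}))P$. The implied constant is absolute. The bound holds whenever the distance to the target has finitely many local minima on each boundary, for example in all polygonal scenes. Combined with a refinement of SwarmBug1, it gives for $n\ge40$ a guarantee strictly below the earlier one in every such scene that has an obstacle. RopeBug sends agents away from an obstacle before its boundary is known. We show that deterministic algorithms that leave only fully explored obstacles, and only at the point closest to the target, have a worst-case coefficient of at least $\frac12+n^{-o(1)}$. This class includes SwarmBug1.
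\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Bug algorithms navigate with two behaviors: heading for the target and following a wall. Their guarantees are stated in terms of the distance $D$ to the target and the sum $P=\sum p_i$ of the obstacle perimeters. The coefficient of $P$ measures what the obstacles cost, and the basic question about a swarm is how far $n$ agents can lower it.

Johansson and Markdahl \cite{JM} proved that the coefficient cannot be lower than $\frac12$. Their main theorem states that under the algorithm SwarmBug1, at unit speed, the first agent arrives at a time
\begin{equation}\label{eq:JM}
t_f\le D+\tfrac12P+\sum_i\min\Big(\frac{\bar p}{n},\frac{p_i}{2}\Big),\qquad \bar p=\max_i p_i .
\end{equation}
The last sum is small when the obstacles have similar sizes. But take one obstacle of perimeter $\bar p$ and many of perimeter $2\bar p/n$, like a building surrounded by rubble. The sum is then almost $P/2$. Over all scenes, \eqref{eq:JM} therefore gives the coefficient $1$ for every $n$, which two agents already achieve. We show that the coefficient can be made to approach $\frac12$ at a polynomial rate, whatever the number and sizes of the obstacles.

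\subsection{Related work}

Lumelsky and Stepanov \cite{LS} introduced Bug1, which explores each obstacle it meets and leaves from the point closest to the target. Its path has length at most $D+\frac32P$. Their Bug2, and later algorithms such as \cite{SV}, leave a partly explored obstacle once progress has been made. See \cite{McGuire} for a survey.

Sarid, Shapiro, and Gabriely \cite{Sarid} and Kandathil, Mathew, and Hiremath \cite{Kandathil} let two robots explore a boundary in opposite directions. SwarmBug1 \cite{JM} also spreads the other agents evenly along the boundary, so that some are near the leave point when it becomes known. This is the closest work to ours, and we know of no later improvement of \eqref{eq:JM}. We use all of these ideas: the leave points of Bug1, early departure, exploration in two directions, and even spreading.

Teams of agents have also been studied on unknown graphs. Collective tree exploration goes back to \cite{FGKP}, where agents divide evenly among unexplored branches; see \cite{CM} for recent progress. Two agents can traverse an unknown graph with $m$ edges in time $m$ \cite{Cosson}, and maze traversal with local communication is treated in \cite{Rau}. These results do not address the coefficient $\frac12$. Our lower bound uses an adversary that continues the scene where few agents are, a familiar device in tree exploration \cite{Disser}.

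\subsection{Contributions}

We use the same motions and sensing as \cite{JM}. Our results are the following.

\begin{itemize}
\item We prove that deterministic algorithms that leave obstacles as Bug1 and SwarmBug1 do have a worst-case coefficient of at least $\frac12+n^{-O(1/\ln\ln n)}$ (Theorem~\ref{thm:lower}).

\item We give a refinement of SwarmBug1, called FileBug, that asymptotically halves the term $\bar p/n$ in \eqref{eq:JM} (Theorem~\ref{thm:file}).

\item Our main result is the algorithm RopeBug, for which $t_f\le D+(\frac12+C/\sqrt n)P$ with an absolute constant $C$ (Theorem~\ref{thm:main}). It requires that the distance to the target have finitely many local minima on each boundary.

\item Under the same condition and for $n\ge40$, the two algorithms together improve \eqref{eq:JM} in every scene that has an obstacle (Corollary~\ref{cor:both}).
\end{itemize}

\section{SYSTEM MODEL}

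A swarm of $n$ point agents starts at $S$ in the plane. The target $T$ is known and reachable. We write $|X|$ for the distance from $X$ to $T$, so $D=|S|$. There are finitely many unknown obstacles, bounded by disjoint simple closed curves of lengths $p_i$, and they are sensed only by contact. An agent may move straight toward $T$ if that direction is free, follow a boundary in either direction, or stand still. In particular, it cannot retrace a straight move. The maximum speed is $1$, and collisions between agents are ignored. The agents remember their observations and share them instantly. The time at which the first agent reaches $T$ is $t_f$.

The following assumption is needed only for RopeBug. It holds for all polygons.

\begin{assumption}\label{ass}
On each boundary, the distance to $T$ has finitely many local minima.
\end{assumption}

A point is \emph{lower} than another if it is closer to $T$, with ties broken by the polar angle about $T$. The \emph{leave point} of an obstacle is its lowest boundary point. A \emph{hit point} is a point where a straight move is blocked. If an obstacle has perimeter $2R$, the two arcs from a hit point to the leave point have lengths $R-\sigma$ and $R+\sigma$ for some $\sigma\in[0,R]$, called the \emph{slack}.

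The \emph{chain} from a point is obtained by moving toward $T$, passing from each hit point to the leave point of the same obstacle, and continuing. Its straight parts are called \emph{segments}. Each hit point is closer to $T$ than all points of the earlier obstacles in the chain. Hence no obstacle occurs twice, and the segments cover disjoint intervals of distance to $T$. Two chains that share an obstacle coincide from its leave point on.

The chain from $S$ is the \emph{main chain}, and its obstacles are the \emph{main obstacles}. We number them first, as $O_1,O_2,\dots$, with hit points $H_i$, leave points $L_i$, slacks $\sigma_i$, and $R_i=p_i/2$. We put $L_0=S$. All constants hidden in $O(\cdot)$ are absolute.

\section{LOWER BOUND FOR PATIENT ALGORITHMS}

Call an algorithm \emph{patient} if its agents leave an obstacle only at the leave point, and only after the whole boundary has been explored. Bug1 and SwarmBug1 are patient. The next theorem shows that no better analysis of SwarmBug1 can give a uniform polynomial rate.

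\begin{theorem}\label{thm:lower}
There is a constant $c$ such that, for every deterministic patient algorithm with $n\ge16$ agents, some polygonal scene with $P>0$ has
\[
t_f\ge D+\Big(\tfrac12+n^{-c/\ln\ln n}\Big)P .
\]
\end{theorem}

\begin{proof}
Let $D=\frac12$ and fix an integer $m\ge2$. We build the obstacles one at a time, each in a tiny square on the way from the previous leave point to $T$. We maintain numbers $f$ and $\ell_a\ge f$, initially zero, such that agent $a$ cannot leave the last obstacle built before time $\sum R_i+\ell_a$.

\emph{One obstacle.} Given a set $A$ of agents and $x>0$, we build an obstacle and assign it a \emph{cost} $s\in[5^{1-m}x,x]$, with the following properties:
\begin{enumerate}[(i)]
\item its half-perimeter is at most $2\cdot5^ms$;
\item $f$ is unchanged, and each $\ell_a$ decreases by at most $4s$;
\item afterwards, at most $|A|/m$ agents of $A$ have $\ell_a<f+s$.
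\end{enumerate}
For $1\le r\le m$ put $s_r=5^{1-r}x$ and $t_r=5(s_1+\dots+s_r)$. Picture $T$ as lying far below the square. Two polygonal arcs start at the hit point. The upper arc runs to the right through a horizontal strip. The lower arc first descends on the left and then runs to the right through a lower strip. Fine zigzags give them any lengths we wish. We arrange that their points at arc length $t_r$ can be joined by a vertical edge of length at most $2s_r$, closing a simple polygon. At arc length $t_r-3s_r$ the lower arc has a notch $X_r$, deep enough to be the leave point of that polygon.

Measure time from the current value of $\sum R_i+f$, before which no agent reaches the hit point. Up to time $t_r$ the agents see nothing beyond arc length $t_r$. Let $A_r$ be the set of agents of $A$ that are at arc distance less than $2s_r$ from $X_r$ at time $t_r$. For such an agent, time minus position on the lower arc lies in $(s_r,5s_r)$. This difference cannot decrease while the curve is open, and $5s_{r+1}=s_r$. So the sets $A_r$ are disjoint. We close the polygon at the first $r$ with $|A_r|\le|A|/m$ and put $s=s_r$.

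Then $R\le t_r+s<8x$, which gives (i). Exploring the boundary takes time at least $R$, and the slack is at most $4s$, which gives (ii). An agent of $A\setminus A_r$ cannot leave before $t_r+2s\ge R+s$, which gives (iii).

\emph{Induction.} We claim that if fewer than $m^h$ agents have $\ell_a<f+20^hx$, then $f$ can be raised by $x$ using finitely many obstacles of total cost at most $20^hx/8$. For $h=0$ no obstacle is needed.

For $h\ge1$, let $A$ be the set of these agents and $f_0$ the present value of $f$. We repeat the following round until $f\ge f_0+x$. Build one obstacle for $A$ and $x$, of cost $s$, and apply the claim for $h-1$ to raise $f$ by $s/20^{h-1}$. A round costs at most $9s/8$, and the total rise is less than $2x$. So the total cost is at most $\frac94\,20^{h-1}x\le20^hx/8$.

The claim for $h-1$ does apply in each round. By (iii), fewer than $m^{h-1}$ agents of $A$ have $\ell_a<f+s$. By (ii), the agents outside $A$ have $\ell_a\ge f_0+20^hx/2\ge f+s$. The number of rounds is finite because $s\ge5^{1-m}x$. At the end we set $f=f_0+x$.

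\emph{Conclusion.} Take $x=1$ and $h=\lfloor\ln n/\ln m\rfloor+1$, so that $m^h>n$. We obtain a scene with $t_f\ge P/2+1=D+P/2+\frac12$ and, by (i), $P\le\frac12\,5^m20^h$. For $m=\lceil\sqrt{\ln n}\,\rceil+1$ we have $5^m20^h\le n^{c/\ln\ln n}$.
\end{proof}

\section{FileBug}

\subsection{Procedure of FileBug}

FileBug follows SwarmBug1, but its agents travel singly, and its two explorers need not start together. It also serves as a subroutine of RopeBug.

Fix an integer $k\ge1$ and put $q=k+1$. A \emph{column} consists of two \emph{files}, each with agents numbered $0,\dots,q$. The two agents numbered $0$ are its \emph{leaders}. The column has a \emph{width} $w\ge0$ and a \emph{spacing} $s=w/k$. It is in \emph{formation} $(f,d)$ at a point, where $0\le d\le s/2$, if agent $j$ of the first file passes the point at time $f-d+js$ and agent $j$ of the second file at time $f+d+js$.

\begin{algorithm}[FileBug]
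The column starts in formation with a given width.
\begin{enumerate}[Step 1:]
\item Move toward $T$ at full speed. Unless $T$ is reached, the column arrives at a hit point $H$ in some formation $(f,d)$.

\item The files follow the boundary in opposite directions until it is fully explored. At time $t$, the width is raised to $t-f$ if it is smaller. Agent $j$ is at arc length $\max(0,t-f\pm d-js)$ from $H$, with the plus sign for the first file. While this number is zero, the agent is on its way to $H$ or waits there.

\item Go to the leave point $L$ and pass it in the formation given by Lemma~\ref{lem:file}, waiting there if early. Go to Step 1.
\end{enumerate}
\end{algorithm}

The speeds in Step 2 are $1$ or $|1-j/k|\le1$, so the motion is admissible.

\subsection{Upper bound of FileBug}

\begin{lemma}\label{lem:file}
Let the obstacle have half-perimeter $R$ and slack $\sigma$, and let $s$ be the spacing at the end of Step 2. After renumbering, the column can pass $L$ in a formation $(f+R+\iota,d')$ with
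\begin{enumerate}[(a)]
\item $\iota\le\min(R,s/2)$; or, if $d=0$, alternatively with
\item $d'=0$ and $\iota=\min(\sigma,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $R\ge d$. The leaders meet at time $f+R$, and then $R\le ks$. Let $x_1$ be the length explored by a leader that has visited $L$, and $x_2$ the length explored by the other. Then $x_1+x_2=2R$ and $|x_1-x_2|\le s$. Let $z\le x_1<qs$ be the distance that the former has walked beyond $L$.

Index its file by $0,\dots,q$ and the followers in the other file by $-1,\dots,-q$. The other leader is a spare. At the meeting time, agent $j$ can reach $L$ within time $|js-z|$. This includes agents that have not yet passed $H$. An agent $j<0$ can also go through $H$, within time
\begin{equation}\label{eq:wrap}
\big|x_2-|j|s\big|+x_1-z\le(j+2q+1)s-z .
\end{equation}
Here we used $x_1+x_2\le(2q+1)s$ if $x_2\ge|j|s$, and $x_1-x_2\le s$ otherwise.

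Put $j_0=\lfloor z/s\rfloor+1\in[1,q]$ and $\xi=j_0s-z\in(0,s]$. One new file takes the indices $j_0-1,j_0-2,\dots,j_0-1-q$, and the other takes $j_0,\dots,j_0+q$. An index $j$ with $q<j<j_0+q$ is filled by agent $j-(2q+1)$, using \eqref{eq:wrap}. The index $j_0+q$ is filled by the spare, which is within $z\le qs$ of $L$. No agent is used twice. The agents numbered $j$ in the new files reach $L$ within $s-\xi+js$ and $\xi+js$, respectively.

This gives $\iota=s/2$ with $d'=|\xi-s/2|$. It also gives $\iota=s$ with $d'=0$. If $d=0$ then $z=\sigma$, and the old numbering gives $\iota=\sigma$ with $d'=0$. This proves (b).

For (a) it remains to obtain $\iota=R$; note that $R<d$ implies $R<s/2$. If $R\ge d$, each agent $j$ is on the boundary by time $f+R+js$ and needs at most $R$ more, so $d'=0$ works. If $R<d$, the first leader completes the loop alone at time $f-d+2R$. The agents numbered $j$ then reach $L$ by $f-d+3R+js$ and $f+d+R+js$, so $d'=d-R$ works.
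\end{proof}

\begin{theorem}\label{thm:file}
A swarm of $2k+4$ agents using FileBug with option (a), started at $S$ with width $0$, has
\[
t_f\le D+\tfrac12P+\sum_i\min\Big(\frac{\bar p}{4k},\frac{p_i}{2}\Big).
\]
\end{theorem}

\begin{proof}
The width never exceeds $\bar p/2$, so $s/2\le\bar p/(4k)$. The segments add at most $D$ to $f$. Sum Lemma~\ref{lem:file}(a) along the main chain.
\end{proof}

FileBug with $d=0$ and option (b) throughout is called \emph{synchronous}. We call $\iota$ its \emph{idle time} at the obstacle. Its width is the larger of its initial width and its longest Step 2 so far.

\section{RopeBug}

\subsection{Procedure of RopeBug}

A large obstacle spreads a column out, and the column then loses time on small obstacles. Gathering it again also costs time. RopeBug pays for gathering with time gained by leaving obstacles early.

Fix $k\ge3$. The swarm is divided into six \emph{packs}, each of which moves as one point along the main chain. The packs lend agents for two purposes.
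\begin{itemize}
\item Two \emph{heads} go in front and explore the main obstacles. Two \emph{strands} of agents connect them with the two foremost packs. Together the strands form a rope, which keeps agents close to every possible leave point.
\item A \emph{probe} is a column that leaves a main obstacle early and runs synchronous FileBug. At most one probe exists at a time.
\end{itemize}
A boundary point counts as \emph{explored} once a head or a leader of a probe has visited it. Until Section~\ref{sec:finite} we suppose that a pack can always lend the agents requested, and we disregard agents that have been released.

The following invariant holds at each $L_i$. The heads leave together at a time $f$. The packs, renumbered in order of departure, leave at times $f+y_1\le\dots\le f+y_6$, with $y_1\ge0$. The algorithm keeps a number $W$ with
\begin{equation}\label{eq:inv}
y_1+y_2\le W\le100\,y_2 .
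\end{equation}
For $h=1,2$, strand $h$ contains a head, and the departure times of its members divide $[f,f+y_h]$ into gaps of length at most $W/k$. At $L_0=S$ all these numbers are zero.

\begin{algorithm}[RopeBug]
The procedure stops as soon as any agent reaches $T$. Simultaneous events are handled one at a time.
\begin{enumerate}[Step 1:]
\item Strands and packs move from $L_{i-1}$ toward $T$ at full speed. Let $e_i$ be the time at which the heads reach $H_i$. If a probe has by then explored all of $O_i$, everyone takes the shorter arc to $L_i$ and Step 1 is repeated. Otherwise go to Step 2.

\item This step lasts until the time $v_i$ at which $O_i$ is fully explored. Strand 1 and packs $1,3,5$ go clockwise from $H_i$. Strand 2 and packs $2,4,6$ go counterclockwise. Strand members move at full speed, except as stated in (c). The \emph{main arc} is the arc through $H_i$ between the heads. Its length is $\lambda$, and its lowest point is the \emph{record}.
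\begin{enumerate}[(a)]
\item A pack advances as fast as two restrictions allow. It does not advance while its distance to the head on its side is less than $\lambda/k$. It also \emph{holds}, that is, stands still, while it is at the record and the direction to $T$ is free there.

\item Whenever a pack holds and no probe exists, that pack launches a probe of initial width $\lambda/k$, whose leaders start at once.

\item When pack $h\le2$ reaches $H_i$, it lends $k$ agents to strand $h$. They stay at the fractions $1/k,\dots,k/k$ of the arc from the pack to the point where it would be at full speed. This arc is the \emph{rear part} of the strand.

\item The probe is \emph{absorbed} when the arc it is exploring touches the main arc. Its agents on that arc join the strand on that side, and the leader at the far end becomes the head. Its other agents are released. If its arc contains $H_i$ at time $e_i$, this happens on both sides. The \emph{front part} of a strand extends from the agent that arrived at $H_i$ as its head to the present head.

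\item Let $u_i$ be twice the largest width of a probe absorbed on $O_i$ so far (zero if none), plus the total length of the front and rear parts. An interior member of a front part is released whenever its two neighbors are within $u_i/k$ of each other.
\end{enumerate}

\item Let $\Gamma$ be the path from pack 1 along strand 1 to the point where the heads meet, and back along strand 2 to pack 2. A member or pack that still needs time $x$ to reach $H_i$ is placed on $\Gamma$ at distance $x$ before $H_i$, on its own side.
\begin{enumerate}[(a)]
\item All strand members go along $\Gamma$ to $L_i$ at full speed. Packs on the boundary continue to $L_i$ at full speed. Packs that reach $H_i$ at time $v_i$ or later take the shorter arc.

\item The first two agents at $L_i$ become the heads and leave together, which defines the new $f$ and $y_h$. A pack that is there earlier lends the missing heads.

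\item Replace $W$ by $W+u_i$. Cut $\Gamma$ at $L_i$, and assign the shorter piece to strand 1 and the longer to strand 2. The new strand $h$ consists of a head and the members of its piece that arrive in $(f,f+y_h]$, thinned as far as the gap bound $W/k$ allows. Release the rest.

\item If $W>100y_2$, \emph{reset}: the heads and pack 1 wait at $L_i$ for pack 2, the other strand members are released, and $W$ is set to $0$.
\end{enumerate}
All these decisions, including the releases, are made at time $v_i$. Go to Step 1.
\end{enumerate}
A probe keeps running while the others pass from step to step. It ends when it is absorbed, or when it hits an explored point. In the latter case all its agents are released.
\end{algorithm}

From now on $u_i$ denotes its value at time $v_i$, and $u_i=0$ if Step 3 is not executed on $O_i$. Note that $v_i-e_i\le R_i$.

\subsection{Properties of RopeBug}

The \emph{idle time} of the heads at $O_i$ is the time from $v_i$ until the new heads are at $L_i$.

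\begin{lemma}\label{lem:rope}
Step 3 is well defined and restores the invariant. With $W$ denoting its value at $L_{i-1}$, the idle time at $O_i$ is at most
\begin{equation}\label{eq:idle}
\min(\sigma_i,W/k)+u_i/k .
\end{equation}
At most $20k$ agents are on loan at any time.
\end{lemma}

\begin{proof}
Once $L_i$ belongs to the main arc, it is the record, and the direction to $T$ is free there. So no pack passes $L_i$ in Step 2, and $L_i$ lies on $\Gamma$.

The old strand members keep their gaps of at most $W/k$. The rear parts have gaps at most $u_i/k$. The agents on the arc of a probe of width $w$ have gaps $w/k$ on each side, and a gap of at most $2w/k$ across its hit point. Since $u_i$ does not decrease during Step 2, the front parts also have gaps at most $u_i/k$.

Thus $\Gamma$ has gaps at most $(W+u_i)/k$, and its length is at most $y_1+y_2+u_i\le W+u_i$. Let its pieces have lengths $z_1\le z_2$. The packs at its ends reach $L_i$ by the times $v_i+z_1$ and $v_i+z_2$. Hence the new values satisfy $f+y_h\le v_i+z_h$, while $f\ge v_i$. So each piece is long enough to supply its strand, and $y_1+y_2\le W+u_i$. The reset enforces the other inequality in \eqref{eq:inv}.

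The two ends of the gap containing $L_i$ reach it within $(W+u_i)/k$. Next, the original heads are at arc length $v_i-e_i\le R_i$ from $H_i$, and the two front parts fill the arc between them that avoids $H_i$. Since $L_i$ is at arc length $R_i-\sigma_i$ from $H_i$, it is within $\sigma_i$ of the front parts. So two agents are within $\sigma_i+u_i/k$ of it. This proves \eqref{eq:idle}.

After thinning, any two consecutive gaps add up to more than the allowed gap. So a front part, or a strand leaving $L_i$, has at most $2k+2$ members. With the rear parts, the probe, and two new heads, at most $12k+14\le20k$ agents are on loan.
\end{proof}

\begin{lemma}\label{lem:pack}
In Step 2 on $O_i$, the first restriction in (a) delays each pack by at most $p_i/k$. Packs that hold at the same time are on the same side. Between two launches by one pack, $\lambda$ grows by a factor of at least $1+1/k$. Under Assumption~\ref{ass} there are finitely many launches.
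\end{lemma}

\begin{proof}
The distance from a pack to its head never decreases, and it grows by at least the time the pack loses. The first restriction acts only while this distance is at most $p_i/k$. The second claim holds because the record is a single point, and the direction to $T$ is blocked at $H_i$.

Let a probe be launched at $X$. If it ends during this Step 2, it does so on $O_i$, by Lemma~\ref{lem:probe}(a) below. The main arc then contains its last hit point, which is lower than $X$. So any later launch is from a lower point $X'$, which was outside the main arc at the earlier launch. When the pack reaches $X'$, its head is at least $\lambda/k$ beyond $X'$. This proves the third claim. Finally, the launch points are distinct, and each is a local minimum of the distance to $T$ on the boundary.
\end{proof}

Let $t^*$ be the time at which the procedure stops. All times below are counted up to $t^*$. A main obstacle is \emph{passive} if a probe has fully explored it by the time the heads reach it, or by $t^*$ if they never do.

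For a probe $\pi$, let $Y_\pi$ be its lifetime, excluding the time during which the heads
\begin{itemize}
\item cross a passive obstacle, or
\item are on a segment, at a distance from $T$ that $\pi$ also covers on one of its segments.
\end{itemize}
Put $Y=\sum_\pi Y_\pi$. This quantity measures the time gained by probing.

\begin{lemma}\label{lem:probe}
Let $\pi$ be a probe launched on $O_i$.
\begin{enumerate}[(a)]
\item If $\pi$ ends, it does so on a main obstacle $O_j$, $j\ge i$, that the heads have reached.
\item The segments of different probes cover disjoint intervals of distance to $T$. If the heads and $\pi$ cover the same distance on segments, the heads do so while $\pi$ exists. The heads also cross each passive obstacle explored by $\pi$ while $\pi$ exists.
\item If $\pi$ is absorbed, it explores no obstacle for longer than $Y_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction over the probes. When $\pi$ is launched at $X$, no explored point is closer to $T$ than $X$. This is clear on $O_1,\dots,O_i$. Any other explored obstacle precedes the last hit point of an earlier probe in that probe's chain, and that hit point is an explored point of one of $O_1,\dots,O_i$. All hit points of $\pi$ are closer to $T$ than $X$, and $\pi$ never returns to an obstacle. So it can meet explored boundary only on $O_i$, or on a main obstacle that the heads have reached since.

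(b) The segments of $\pi$ lie between $X$ and its last hit point $H'$, in terms of distance to $T$. By the proof of (a), later probes start no farther from $T$ than $H'$. The segments that the heads cover before the launch are at distance at least $|H_i|\ge|X|$. Those covered after $\pi$ ends are at distance at most $|L_j|\le|H'|$. A passive obstacle explored by $\pi$ precedes $O_j$, which gives the last claim.

(c) Let $\pi$ explore the obstacle $O$. Let $t'$ be the time at which the heads reach $O$ if $O$ is passive, and the time of absorption otherwise. The exploration of $O$ is over by $t'$. Consider the time between the launch and $t'$ that is excluded from $Y_\pi$.

Each passive obstacle crossed in this time differs from $O$. The probe explored it before $t'$, and took at least as long as the crossing takes. Each excluded piece of segment was also covered by $\pi$ before $t'$. Indeed, if $O$ is passive, the segments of $\pi$ after $O$ are closer to $T$ than all segments of the heads before $O$. So before $t'$ the probe spends at least the excluded amount of time on things other than exploring $O$. What remains is at most $Y_\pi$.
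\end{proof}

Call a probe launched on $O_i$ \emph{local} if it ends by time $v_i$. The lifetime of a local probe equals $Y_\pi$. At most one nonlocal probe is launched on each obstacle. At most two end on $O_j$: one that exists at time $e_j$, and one launched on $O_j$.

The heads in Step 2, and the leaders of a probe in their Step 2, uncover new boundary at rate $2$. Therefore
\begin{equation}\label{eq:explore}
\text{the heads and all probes together explore for a time of at most }P/2 .
\end{equation}
A probe launched on $O_i$ has initial width at most $p_i/k$. So the final widths of the nonlocal probes sum to at most $P/k+P/2$.

\subsection{Upper bound with unlimited packs}

Let $\rho_i$ be the waiting time of the reset at $L_i$, or zero if there is none, and put $\rho=\sum\rho_i$.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, $\rho=O(P)$ and
\[
t^*\le D+\tfrac12P-\tfrac1{20}Y+O(P/k).
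\]
\end{proposition}

\begin{proof}
We first bound $\rho$. We then bound $t^*$ in two ways and average the results.

\emph{Resets.} Let $B$ be the total time during which some pack holds. At such times a probe exists and the heads are in Step 2, so $B\le\min(Y,P/2)$. For an absorbed probe $\pi$, let $r_\pi$ be the longest time it explores one obstacle. By Lemma~\ref{lem:probe}(c) and \eqref{eq:explore}, $\sum r_\pi\le\min(Y,P/2)$.

A probe absorbed on $O_i$ is either local or the one that exists at time $e_i$. So the largest widths in the definition of the $u_i$ sum to at most $2P/k+\sum r_\pi$. The front parts have total length at most $2\sum r_\pi$. By Lemma~\ref{lem:pack}, the rear parts have total length at most $2P/k+B$. Hence
\begin{equation}\label{eq:u}
\sum u_i\le6P/k+5\min(Y,P/2).
\end{equation}
A reset takes time less than $W/100$, where $W$ is the sum of the $u_i$ since the previous reset. Thus $\rho\le\sum u_i/100$, which gives $\rho=O(P)$ and
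\begin{equation}\label{eq:rho}
\rho\le Y/20+P/k .
\end{equation}

\emph{Idle time.} Call $O_i$ \emph{short} if Step 2 is started on it and $R_i\le y_2$, with $y_2$ taken at $L_{i-1}$. Let $\Sigma$ be the sum of $\sigma_i$ over the short and the passive obstacles. Let $F$ be half the total perimeter of the obstacles outside the main chain.

By \eqref{eq:idle}, the heads are idle for at most $\sigma_i+u_i/k$ on a short obstacle. On any other obstacle where they are idle, \eqref{eq:inv} gives $W<100R_i$, so they are idle for at most $(100R_i+u_i)/k$.

For the probes we use Lemma~\ref{lem:file}(b). Outside the main chain they are idle for at most $F$ in total. A main obstacle that a probe explores fully is passive, and that probe is nonlocal. On the first such obstacle, a probe of final width $w$ is idle for at most $w/k$. It enters each later one at $H_i$, and is idle there for at most $\sigma_i$.

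Together with \eqref{eq:u}, this shows that the total idle time of heads and probes is at most $F+\Sigma+O(P/k)$.

\emph{First bound.} The sum $t^*+Y$ equals the time of the heads plus the lifetimes of the probes, minus the excluded times. By Lemma~\ref{lem:probe}(b), the subtraction removes all crossings of passive obstacles by the heads. It also leaves each distance to $T$ counted at most once on segments. What remains is segment time of at most $D$, exploration, idle time, and resets. By \eqref{eq:explore},
\begin{equation}\label{eq:first}
t^*\le D+\tfrac12P-Y+F+\Sigma+\rho+O(P/k).
\end{equation}

\emph{Second bound.} No pack reaches $T$ before $t^*$. We average the time spent by the six packs. On any main obstacle at least three packs take the shorter arc, so their average path length there is at most $R_i$. On a passive obstacle all six take it. On a short obstacle, packs $2,\dots,6$ reach $H_i$ no earlier than $e_i+R_i\ge v_i$, so at least five take it. In both cases the average is at most $R_i-\frac23\sigma_i$.

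By Lemma~\ref{lem:pack}, at most three packs hold at a time, so holding costs at most $B/2\le Y/2$ on average. The other restriction costs at most $P/k$, and resets cost at most $\rho$. Hence
\begin{equation}\label{eq:second}
t^*\le D+\tfrac12P+\tfrac12Y-F-\tfrac23\Sigma+\rho+P/k .
\end{equation}

Add $\frac25$ of \eqref{eq:first} to $\frac35$ of \eqref{eq:second}. The terms in $\Sigma$ cancel, and
\[
t^*\le D+\tfrac12P-\tfrac1{10}Y-\tfrac15F+\rho+O(P/k).
\]
The claim follows from \eqref{eq:rho}.
\end{proof}

\subsection{Upper bound of RopeBug}\label{sec:finite}

With $n$ agents, each pack owns $\lfloor n/6\rfloor$ of them, and released agents must return. The term $-Y/20$ in Proposition~\ref{prop} pays for most of this. We complete RopeBug with two rules.

\emph{Returning.} A released agent goes at full speed to a \emph{rendezvous point} on the route of its pack:
\begin{itemize}
\item An agent released in Step 3 on $O_i$ goes along $\Gamma$ to $L_i$.
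\item For a member of a local probe that has not left the launch point, the rendezvous point is the launch point.
\item Any other agent is released from a front part on some $O_j$, or from a probe that ends on some $O_j$. It follows the probe's route to $O_j$ if necessary, and then explored boundary to $H_j$.
\end{itemize}
If the pack has not yet reached this point, the agent waits for it. Otherwise it follows the pack's route at full speed until it catches up. No straight move is reversed.

\emph{Freezing.} If a pack must lend more agents than it has with it, all agents that are not returning stand still until enough have come back.

With the clock stopped during freezes, the run is the one analyzed above. So $t_f$ is at most $t^*$ plus the total duration of the freezes.

\begin{lemma}\label{lem:freeze}
If $\lfloor n/6\rfloor>20k$, the freezes last $O(kP+k^2Y)/(\lfloor n/6\rfloor-20k)$ in total.
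\end{lemma}

\begin{proof}
We use the clock that is stopped during freezes. Consider an agent released at time $t_r$, with a route of length $d$ to its rendezvous point $Z$. Let $t_Z$ be the time at which its pack reaches $Z$; when $Z$ is a launch point chosen by the second rule, let $t_Z$ be the launch time. The \emph{debt} of this release is $\max(0,t_r+d-t_Z)$, or zero if the pack does not reach $Z$ by $t^*$.

A pack lends agents only on the obstacle where the heads are, and after Step 2 only at its leave point. With Lemma~\ref{lem:probe}(a), this shows that the pack is at or beyond $Z$ in any freeze that it causes after the release. An agent that waits at $Z$ is therefore back before such a freeze.

Otherwise, suppose the agent is still returning at clock time $t$, after such freezes of total length $x$. It has walked at least $t-t_r+x$, and the pack is at most $t-t_Z$ beyond $Z$. So $x$ is at most the debt. During a freeze, at least $\lfloor n/6\rfloor-20k$ agents of the pack causing it are returning, by Lemma~\ref{lem:rope}. It thus suffices to show that the debts sum to $O(kP+k^2Y)$.

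Define the \emph{lateness} of a lent agent at a point of its pack's route as the time it passes that point minus the time the pack arrives there. We add up the contributions to lateness in three groups.

\emph{Strands.} An agent that leaves $L_{i-1}$ in a strand needs at most $3R_i+\rho_i$ from $H_i$ until it passes $L_i$. Indeed, Step 2 lasts at most $R_i$, and the part of $\Gamma$ on the boundary has length at most $2R_i$. So its lateness grows by at most $3R_i+\rho_i$. The same number bounds the lateness at $L_i$ of an agent lent on $O_i$ that is in a strand at time $v_i$ or becomes a head afterwards. There are $O(k)$ such agents for each $i$. The total is $O(k(P+\rho))=O(kP)$.

\emph{Nonlocal probes.} Let such a probe start at time $t_0$ from $X$ on $O_i$, spend time $x$ on obstacles, and end on $O_j$ with width $w$. It ends by time $t_0+|X|-|L_j|+x$. Its pack reaches $H_j$ no earlier than $t_0+|X|-|L_j|-2R_j$. For $j>i$ this follows from $|H_j|\le|L_j|+R_j$. For $j=i$ it follows from $e_i\ge t_0-R_i$ and $|X|\le|L_i|+R_i$.

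The last members of a column are at most $(k+1)w/k\le2w$ behind its leaders. So within $2w+3R_j+\rho_j$ of the end, each member either reaches its rendezvous point or passes $L_j$ in a strand. Its lateness is then at most $x+2w+5R_j+\rho_j$.

The times $x$ sum to at most $P$, by \eqref{eq:explore} and since a probe is never idle on an obstacle for longer than it explored it. The widths sum to $O(P)$, and each $j$ occurs at most twice. The total is $O(kP)$.

\emph{Members of local probes released in Step 2 on $O_i$.} A member that has not left the launch point has a debt of at most the probe's lifetime. These debts sum to $O(kR_i)$.

Group the other releases by the value of $\lambda$ at the release, into the ranges $(A,2A]$ with $A=p_i/2,p_i/4,\dots$. In such a range, the release occurs by time $e_i+A$. The probe has width at most $A$, so the agent reaches the main arc within $2A$, and $H_i$ within another $2A$. Its debt is at most $5A$.

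The agent was either one of the $O(k)$ on loan when $\lambda$ first exceeded $A$, or it belongs to a probe launched in this range. By Lemma~\ref{lem:pack} and $(1+1/k)^k\ge2$, there are at most $6k$ such probes. Each has initial spacing at least $A/k^2$, so at most $2+2k^2Y_\pi/A$ of its members leave the launch point. The debts in the range therefore sum to $O(kA+k^2\sum Y_\pi)$, where the sum is over the local probes launched in the range. Summing over all ranges and obstacles gives $O(kP+k^2Y)$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $n\ge2$, a deterministic algorithm for $n$ agents achieves
\begin{equation}\label{eq:main}
t_f\le D+\Big(\frac12+\frac{C}{\sqrt n}\Big)\sum_i p_i
\end{equation}
in every scene that satisfies Assumption~\ref{ass}. For $n$ above an absolute constant, the algorithm is RopeBug.
\end{theorem}

\begin{proof}
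Take $k=\lfloor c_0\sqrt n\rfloor$ with a small absolute constant $c_0>0$. For $n$ above an absolute constant $n_0$, we have $k\ge3$ and $\lfloor n/6\rfloor-20k\ge n/7$. If $c_0$ is small enough, Lemma~\ref{lem:freeze} bounds the freezes by $Y/20+O(P/\sqrt n)$. Adding Proposition~\ref{prop} gives \eqref{eq:main}.

For $n\le n_0$, let two agents explore each main obstacle in opposite directions and then walk together to its leave point. This gives $t_f\le D+P$, which implies \eqref{eq:main} if $C\ge\sqrt{n_0}/2$.
\end{proof}

\begin{corollary}\label{cor:both}
Under Assumption~\ref{ass}, a swarm of $n\ge40$ agents can guarantee
\[
t_f\le D+\tfrac12P+\min\Big\{\frac{C'P}{\sqrt n},\ \sum_i\min\Big(\frac{2\bar p}{3n},\frac{p_i}{2}\Big)\Big\},
\]
where $C'$ is an absolute constant. This is strictly below the bound \eqref{eq:JM} whenever the scene has an obstacle.
\end{corollary}

\begin{proof}
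Let $\lfloor n/8\rfloor$ agents run the algorithm of Theorem~\ref{thm:main}. The others independently run FileBug, with a parameter $k$ satisfying $4k\ge7n/4-10\ge3n/2$. Apply Theorem~\ref{thm:file}. No term of the sum exceeds the corresponding term in \eqref{eq:JM}, and the term of the largest obstacle is smaller.
\end{proof}

\begin{remark}
By Theorem 1 of \cite{JM}, for every algorithm and every $\delta>0$ some scene with one rectangular obstacle has $t_f\ge D+P/2-\delta$. The rectangle may be taken arbitrarily long, so the leading coefficient $\frac12$ in \eqref{eq:main} is optimal. By Theorem~\ref{thm:lower}, for large $n$ the worst-case coefficient of RopeBug on polygonal scenes is smaller than that of every deterministic patient algorithm. The improvement is thus over SwarmBug1 itself, and not only over its bound \eqref{eq:JM}.
\end{remark}

\section{CONCLUSIONS}

We showed that $n$ agents can reach the target in time $D+(\frac12+O(n^{-1/2}))P$, uniformly over all scenes that satisfy Assumption~\ref{ass}. No deterministic patient algorithm achieves a polynomial rate. RopeBug does so by sending probes ahead and spending the time they gain on regrouping.

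The constant $C$ is large, and we have not tried to optimize it. RopeBug also uses more memory and communication than SwarmBug1, and our bounds concern only the first agent to arrive. We do not know whether the rate $n^{-1/2}$ is optimal, or whether some finite swarm can guarantee $D+P/2$ exactly.

\end{document}
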